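# Unlabelled test data is worth more than the test prior: the sample complexity of label shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label shift, training and test data share their class-conditional distributions but not their class frequencies. The usual remedy estimates the test prior from an *unlabelled* test sample and reweights the training set. The distributionally robust alternative trains a *single* classifier for many priors. Is the test prior really the information that such a classifier lacks? We show that it is not. For every hypothesis class over $L$ labels, we give nearly matching bounds on the number of labelled examples per class needed in the realisable case, in each of the three standard settings. Knowing the test prior exactly is worth essentially only logarithmic factors. An unlabelled test sample can be worth a factor of $L$. For linear classifiers in $\mathbb R^d$, it reduces the requirement from $\tilde\Theta(dL/\epsilon)$ to $\tilde\Theta(d/\epsilon)$, which is the cost of learning with no shift at all. Our adaptation algorithm needs no bound on the importance weights and no invertible confusion matrix. It also handles imbalanced training sets and, up to a constant factor that cannot be removed, noisy data.

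## 1 Introduction

Classifiers are often deployed where class frequencies differ from those seen in training (Saerens et al., 2002). Consider a model trained on equally many images of each of a thousand species, and then installed at a site where one species accounts for half of all sightings. Its accuracy now hinges on one class. That class may border on all the others, yet it has no more training examples than they do.

The standard response is to collect unlabelled test data, estimate the test prior, and reweight (Lipton et al., 2018; Azizzadenesheli et al., 2019; Garg et al., 2020). The ideal that these methods approximate is a learner who is told the true prior. Zhang et al. (2021) asked whether the test sample can be dispensed with. They trained one classifier against all priors in a KL ball by distributionally robust optimisation (DRO), and found on ImageNet that its gains on the training set carried over only in part to held-out data. Their analysis concerns optimisation, and leaves a statistical question open: *what does a learner lose by giving up the test sample?*

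We answer this question for every hypothesis class. The loss can be a factor of $L$ in labelled data, and almost none of it is due to not knowing the prior. The reason is an asymmetry between two kinds of mistakes. A few labelled examples per class control the mistakes that move a point to a class that is *more* frequent at test time. They do not control mistakes in the other direction. However, if one classifier moves a point to a rarer class than another does, then the second moves it to a more frequent class than the first. Comparing classifiers on unlabelled test points therefore lets us control the second kind of mistake by the first.

**Summary of contributions**

1. We design an adaptation algorithm whose labelled sample complexity, under every shift, is governed by the *Natarajan density* of the hypothesis class. We prove a nearly matching lower bound for every class.
2. We show that an *exchange dimension* characterises when a single classifier can be robust to all shifts. The same parameter governs learning with an exactly known prior.
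3. We determine the trade-off between labelled and unlabelled data for linear classifiers, where the gap between the settings is as large as possible up to logarithms.

## 2 Background and problem formulation

Let $\mathcal H\subseteq[L]^{\mathcal X}$ contain at least two classifiers. A *task* consists of a set $S\subseteq[L]$ of classes that are present, distributions $(D_y)_{y\in S}$ on $\mathcal X$, and a test prior $\pi$ in the simplex $\Delta(S)$. The learner knows $S$ and receives $m_y$ independent examples from each $D_y$. For $y\notin S$ we set $m_y=0$ and $D_y=0$. Write

$$\mathrm{err}_y(h)=D_y(h\ne y),\qquad \mathrm{err}_\pi(h)=\sum_y\pi_y\,\mathrm{err}_y(h),\qquad Q=\sum_y\pi_yD_y .$$

The task is *realisable* if some $h^*\in\mathcal H$ has $\mathrm{err}_y(h^*)=0$ for all $y\in S$. The training set is *balanced* if $m_y=m$ on $S$. Learners may be randomised and may output classifiers outside $\mathcal H$. The letters $c,C$ denote positive universal constants, and tildes on $O$ and $\Theta$ hide logarithmic factors. We assume the usual measurability conditions.

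We follow the division of Zhang et al. (2021) into three settings.

**(1) Fixed label shift.** The learner is also told $\pi$.

**(2) Estimated label shift.** The learner also receives $N$ independent unlabelled points from $Q$, and is not told $\pi$.

**(3) Adversarial label shift.** The learner receives nothing else, so one classifier must serve every $\pi$.

Let $m_{\rm fix}(\epsilon)$, $m_{\rm est}(\epsilon)$ and $m_{\rm adv}(\epsilon)$ be the least $m\ge1$ for which some learner has expected test error at most $\epsilon$ on every realisable task, given a balanced training set. In $m_{\rm est}$ any finite $N$ is allowed. Two parameters determine these quantities.

**Definition 1 (Natarajan density).** A finite set $Z\subseteq\mathcal X$ is *shattered with pairs* $\{a_x,b_x\}$, where $a_x\ne b_x$, if every choice of one label from each pair is realised on $Z$ by some $h\in\mathcal H$. Define

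$$\nu=\sup\frac{|Z|}{\big|\bigcup_{x\in Z}\{a_x,b_x\}\big|},$$

where the supremum is over nonempty shattered sets and their pairs.

The Natarajan dimension (Natarajan, 1989) is the largest possible numerator, so it is at most $\nu L$. Thus $\nu$ measures complexity *per class involved*. We have $\nu\ge1/2$, and we assume $\nu<\infty$.

**Definition 2 (Exchange dimension).** Let $S\subseteq[L]$ and let $U$ be a multiset of $k|S|+1$ points. A labelling $\sigma:U\to S$ realised by $\mathcal H$ is *admissible* if one class, its *big* class, has $k+1$ points and every other class has $k$. Given a family $V$ of admissible labellings, a point $x$ is *movable* for $\sigma\in V$ if another member of $V$ differs from $\sigma$ only at $x$. A nonempty $V$ is an *exchange system of order $k$* if each member has more than $(k+1)/4$ movable points. Define $\xi$ as the least $k\ge1$ for which no exchange system of order $k$ exists.

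A movable point has multiplicity one and lies in the big class. Moving it makes the receiving class big.

**Theorem 1.** *For every $\mathcal H$ and $0<\epsilon\le1/100$,*

$$\frac{c(\nu-2)}{\epsilon}\le m_{\rm est}(\epsilon)\le\frac{C\nu}{\epsilon}\log^2\frac{\nu L}{\epsilon},$$

$$\frac{c(\xi-8)}{\epsilon}\le m_{\rm adv}(\epsilon)\le\frac{C\xi}{\epsilon}\log^2\frac{\xi}{\epsilon},$$

$$\frac1\epsilon\Big(\frac{c\,\xi}{\log L}-1\Big)\le m_{\rm fix}(\epsilon)\le m_{\rm adv}(\epsilon).$$

*The first upper bound uses $N=O\big(\frac{\nu L}{\epsilon}\log\frac{\nu L}{\epsilon}\big)$ unlabelled points.*

In each line the bounds match up to logarithmic factors and an additive $\tilde O(1/\epsilon)$. The theorem follows from Theorem 4, Proposition 5(i), and Theorems 6 and 7.

| Setting | Extra information | General $\mathcal H$ | Linear, $\mathbb R^d$ |
|---|---|---|---|
| Adversarial | None | $\xi/\epsilon$ | $dL/\epsilon$ |
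| Fixed | Exact test prior | $\xi/\epsilon$ | $dL/\epsilon$ |
| Estimated | Unlabelled test sample | $\nu/\epsilon$ | $d/\epsilon$ |

*Table 1: Labelled examples needed per class, up to logarithmic factors.*

The closest earlier results are those of Azizzadenesheli et al. (2019) and Maity et al. (2022). The former bound the excess risk of reweighting for general hypothesis classes. Their bound grows with the importance weights and with the inverse of the smallest singular value of a confusion matrix. The latter show that estimating the prior and reweighting is minimax optimal for a nonparametric *binary* problem. Table 1 shows that with many classes, even reweighting by the exact prior can be far from optimal. Appendix A discusses further work.

## 3 Algorithm: adaptation by one-sided comparisons

In this section the class sizes are arbitrary, with $n=\sum_ym_y\ge1$, and $N\ge1$. Let $M_y(h)$ be the number of training examples of class $y$ that $h$ misclassifies, and let $\hat Q$ be the empirical distribution of the test sample. For $\delta\in(0,1)$ and a large universal constant $C_0$, put

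$$\kappa=C_0\Big(\nu\log^2(2nL)+\log\frac2\delta\Big),\qquad \beta=\frac{C_0}{N}\Big(\nu L\log(2NL)+\log\frac2\delta\Big),$$

$$\Lambda(w)=\sum_yw_y\frac{\kappa}{m_y+\kappa}.$$

For a balanced training set, $\Lambda(w)\le\kappa/m$ for every prior $w$.

### 3.1 What the labelled data controls

**Lemma 2.** *With probability at least $1-\delta/3$, for all $g\in\mathcal H$ and all $u\in[0,\infty)^L$,*

$$\sum_{y\ne z}\min\{u_y,u_z\}\,(m_y+\kappa)\,D_y(g=z)\le\sum_yu_y\big(8M_y(g)+2\kappa\big).\tag{1}$$

To interpret this, take the importance weights $u_y=\pi_y/(m_y+\kappa)$, and call a class *heavier* if its weight is larger. For every $g$ that fits the training set, the test probability of a mistake towards a class at least as heavy as the true one is at most $2\Lambda(\pi)$.

### 3.2 Using the test sample when the prior is known

If both the prior and the test sample are available, we can discourage the remaining mistakes directly. Among the classifiers that fit the training set, we choose one that assigns the test points to the heaviest classes.

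**Proposition 3.** *Suppose the task is realisable. Let $u_*=\max_y\pi_y/(m_y+\kappa)$ and $u_y=\max\{\pi_y/(m_y+\kappa),\,u_*/L\}$. Let $\hat h$ maximise $\mathbb E_{x\sim\hat Q}\log u_{h(x)}$ over the $h\in\mathcal H$ that make no training mistakes. With probability at least $1-\delta$,*

$$\mathrm{err}_\pi(\hat h)\le C\,(\Lambda(\pi)+\beta)\log L .$$

### 3.3 Unknown priors and noisy data

Now suppose we know only that $\pi$ lies in an uncertainty set $\mathcal P\subseteq\Delta(S)$. This may be a single point, a KL ball, or the whole simplex. A *candidate* is a pair $(h,w)\in\mathcal H\times\mathcal P$. Its cost is a penalised empirical DRO objective:

$$\hat R(h)=\sup_{v\in\mathcal P}\Big[\sum_y\frac{v_yM_y(h)}{m_y+\kappa}-\Lambda(v)\Big]_+,\qquad \Gamma(h,w)=\hat R(h)+\Lambda(w).$$

Two candidates may disagree about which classes are heavy. We compare them using the *sum* of their priors, so that both comparisons use the same order. With $u_y=(w_y+v_y)/(m_y+\kappa)$, define

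$$B(h,w;g,v)=\{x:\ g(x)\ne h(x),\ u_{g(x)}\ge u_{h(x)}\}.$$

> **Algorithm 1: OneSided**$(\mathcal H,\mathcal P,\delta)$
>
> 1. Give each candidate the score
> $$J(h,w)=32\,\Gamma(h,w)+\sup_{(g,v)\in\mathcal H\times\mathcal P}\Big[\hat Q\big(B(h,w;g,v)\big)-32\,\Gamma(g,v)\Big].$$
> 2. Choose $(\hat h,\hat w)$ with score within $1/N$ of the infimum.
> 3. Return $\hat h$.

**Theorem 4.** *Consider any task with $\pi\in\mathcal P$, realisable or not. Fix $h^*\in\mathcal H$ and let $\eta=\sup_{w\in\mathcal P}\mathrm{err}_w(h^*)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{err}_\pi(\hat h)\le C\Big(\eta+\sum_y\pi_y\frac{\kappa}{m_y+\kappa}+\beta\Big).$$

For a balanced realisable task, take $\mathcal P=\Delta(S)$. The bound becomes $\tilde O(\nu/m+\nu L/N)$, however severe the shift. The second term is the standard rate for learning from $N$ *labelled* test examples with Natarajan dimension $\nu L$.

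### 3.4 Lower bounds

The dependence on $\nu$ is necessary for every class, and the constant multiplying $\eta$ cannot be reduced to one.

**Proposition 5.** *Consider balanced training sets, and learners that are told $Q$ exactly.*

*(i) If $\nu\ge2$, every learner has expected error at least $\frac14\cdot\frac{\nu-1}{4m+\nu-1}$ on some realisable task.*

*(ii) For every $L\ge3$ there are a class with $\nu\le2$ and a known prior with the following property. Every learner has expected error at least $\frac23-\frac{2m}{3(L-2)}$ on some task for which $\min_{h\in\mathcal H}\mathrm{err}_\pi(h)=\frac12$.*

### 3.5 Discussion and comparison to existing algorithms

Let all classes be present, with training frequencies $p_y=m_y/n>0$. A change of measure bounds the realisable test error of empirical risk minimisation by $\tilde O(\nu L/n)\cdot\max_y\pi_y/p_y$. In comparison,

$$\Lambda(\pi)\le\tilde O(\nu L/n)\cdot\frac1L\sum_y\frac{\pi_y}{p_y}.$$

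The test sample thus replaces the *largest* importance weight by the *average* one. Changing the class weights in the empirical zero-one loss cannot achieve this. On a realisable sample, all positive weights lead to the same set of minimisers.

## 4 The cost of giving up the test sample

### 4.1 A single classifier for all shifts

Throughout this subsection, tasks are realisable and training sets are balanced.

**Theorem 6.** *For $m\ge2$, there is a deterministic learner that uses only the training set and has $\mathbb E\,\mathrm{err}_y(\hat h)\le C\xi\log^2(m)/m$ for every $y\in S$. Moreover, with probability at least $1-\delta$, simultaneously for all $\pi\in\Delta(S)$,*

$$\mathrm{err}_\pi(\hat h)\le C\,\frac{\xi\log^2m+\mathrm{KL}(\pi\,\|\,\mathrm{unif}_S)+\log(1/\delta)}{m}.$$

The second bound lets the adversary choose the prior after seeing the classifier, as in the evaluation of Zhang et al. (2021). It covers all KL radii at once and has no explicit dependence on $L$.

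**Theorem 7.** *(i) If an exchange system of order $k\ge7$ exists, then every learner in the adversarial setting has expected error at least $\frac1{16}\min\{1,\frac{k+1}{8m}\}$ on some task.*

*(ii) For $\epsilon\le1/100$, we have $\xi\le C\,(1+\epsilon\,m_{\rm fix}(\epsilon))\log L$.*

No rule that selects a member of $\mathcal H$, including DRO over $\mathcal H$, can attain Theorem 6 in general. Appendix F gives an example with $\xi=O(1)$ in which all such rules need $m=\Omega(L)$.

### 4.2 Linear classifiers

For each $y$, the sets $\{h=y\}$ have VC dimension at most $C\log L$ times the Natarajan dimension (Ben-David et al., 1995). Hence any classifier in $\mathcal H$ that fits a balanced realisable sample has expected error $\tilde O(\nu L/m)$ on each class. The gap between $\xi$ and $\nu$ is therefore at most $\tilde O(L)$.

Linear classifiers attain this gap. Let $\mathcal H$ consist of the maps $x\mapsto\arg\max_y(\langle w_y,x\rangle+b_y)$ on $\mathbb R^d$, with ties broken towards the smallest label.

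**Theorem 8.** *For linear classifiers with $d\ge5$ and $L\ge2$, we have $\nu\le d+1$. Furthermore, every learner suffers each of the following expected errors on some realisable task with $S=[L]$.*

*(i) For any given prior and class sizes, even if $\pi$ and $Q$ are known exactly, the error is at least*

$$c\,\Big(\sum_y\frac{\pi_y\,d}{m_y+d}-\max_y\frac{\pi_y\,d}{m_y+d}\Big).$$

*(ii) Let $\pi^\circ$ put mass $1/2$ on class $L$ and spread the rest evenly. Given a balanced training set, even if $\pi^\circ$ is known and the $N\ge0$ test points are labelled, the error is at least $c\min\{1,dL/(m+N)\}$.*

Part (i) shows that the middle term of Theorem 4 is sharp for each prior and each set of class sizes, up to logarithms and its largest summand. For balanced data, the minimax error under an unknown shift is

$$\tilde\Theta\Big(\min\Big\{1,\ \frac dm+\frac{dL}{m+N}\Big\}\Big).$$

The lower bound combines (i), for the uniform prior, with (ii). The upper bound uses Algorithm 1 if $N\ge m$, and any linear classifier that fits the training set otherwise.

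Restricting the adversary to a KL ball of radius $r$ changes little. With $\alpha=\min\{1,r/\log L\}$, the prior $\alpha\pi^\circ+(1-\alpha)\mathrm{unif}$ lies in the ball by convexity. By (ii), every learner without test data has expected robust error at least $c\alpha\min\{1,dL/m\}$ on some realisable task.

## 5 Discussion and future work

A single robust classifier needs almost no more labelled data than retraining with the exact test prior. It can need $L$ times more than adapting to unlabelled test data. The gain comes from parameters that belong to individual classes, as in a linear head on fixed features.

Several questions remain. First, our results concern sample complexity, and we do not show that the algorithms can be run in polynomial time. Proposition 3 is a natural starting point, since it needs only one constrained cost-sensitive minimisation. Second, the characterisations are for realisable tasks. With noise, the best constant multiplying $\eta$ in Theorem 4 is at least $4/3$, and we do not know its value. Third, we do not know whether the factor $\log L$ in Theorem 7(ii) is necessary.

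## A Related problems

**Other uses of unlabelled data.** In learning from positive and unlabelled examples, one can fit the positives while labelling as few unlabelled points as possible positive (Liu et al., 2002). This is a two-class ancestor of Proposition 3. For linear scores, the logistic loss depends on the labels only through the class means and the prior (Quadrianto et al., 2009). That identity also lets unlabelled data stand in for labels, but it is specific to this loss and model.

**Label shift.** Tian et al. (2023) estimate the importance weights using semiparametric theory. Chatterji et al. (2022) prove minimax bounds for imbalanced binary nonparametric classification.

**Multiclass and multi-distribution learning.** Without shift, multiclass learning is characterised by the DS dimension (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022; Pabbaraju, 2026). That dimension governs total sample size and average error. Multi-distribution learning obtains worst-case guarantees by requesting further *labelled* data from the hard distributions (Chen et al., 2018; Zhang et al., 2024). Here the labelled sample is fixed in advance.

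**Techniques.** Lemma 9 adapts the disambiguation argument of Alon et al. (2021) to many labels. The penalised pairwise comparison in Algorithm 1 follows the pattern of Goldenshluger and Lepski (2011). Theorem 6 uses a variant of the one-inclusion algorithm (Haussler et al., 1994; Daniely and Shalev-Shwartz, 2014). It also uses the views of boosting as sample compression (Freund, 1995) and as a communication protocol (Balcan et al., 2012). Theorem 7(ii) uses multiplicative weights over distributions, as in Chen et al. (2018). The lower bounds are Assouad-type arguments.

## B Standard facts

**(F1)** If $W$ is a sum of independent Bernoulli variables, then $\Pr(W>2\mathbb EW+t)\le e^{-t}$. This follows from $\mathbb Ee^W\le e^{2\mathbb EW}$.

**(F2)** Suppose two laws of the learner's data are within total variation $1/2$, and call for different labels at $x$. Then the two probabilities of mislabelling $x$ sum to at least $1/2$.

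**(F3)** A class of Natarajan dimension $D$ has at most $(sL^2)^D$ restrictions to any $s\ge1$ points (Natarajan, 1989).

**(F4)** Suppose a family of sets has at most $G$ traces on any $2N$ points. With probability at least $1-\delta/3$, every set $E$ in the family satisfies $Q(E)\le2\hat Q(E)+b$ and $\hat Q(E)\le2Q(E)+b$, where $b=C\log(2G/\delta)/N$. This follows from the relative deviation bounds of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1).

## C Proof of Lemma 2

We first show that the behaviour of $\mathcal H$ within a set $A$ of labels has complexity proportional to $|A|$. This holds even when the region $\{g\in A\}$ is much more complex.

**Lemma 9.** *Let $A\subseteq[L]$ have size $k\ge1$, and let $Z$ have at most $2n$ points. There is a family $\mathcal C$ of functions $Z\to A$ with $\log|\mathcal C|\le C\nu k\log^2(2nL)$ and the following property. For every $g\in\mathcal H$, some $\bar g\in\mathcal C$ agrees with $g$ at every $x\in Z$ for which $g(x)\in A$.*

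*Proof.* For $G\subseteq\mathcal H$, let $s(G)$ count the subsets of $Z$, together with label pairs from $A$, that $G$ shatters. The empty subset counts if $G$ is nonempty, and $s(\emptyset)=0$. Each such subset has at most $\nu k$ points, so $s(\mathcal H)\le(2nk^2+1)^{\nu k}$.

Let $G_{x,a}=\{h\in G:h(x)=a\}$. For distinct $a,b\in A$,

$$s(G)\ge s(G_{x,a})+s(G_{x,b}).\tag{2}$$

Indeed, a configuration shattered by either subfamily omits $x$ and is shattered by $G$. If both subfamilies shatter it, then $G$ also shatters its extension by $(x,\{a,b\})$.

Given $g$, scan $Z$ in a fixed order, starting from $G=\mathcal H$. At $x$, let $a\in A$ maximise $s(G_{x,a})$, with ties broken in a fixed way.

- If $g(x)\in A\setminus\{a\}$, record the *correction* $(x,g(x))$, set $\bar g(x)=g(x)$, and replace $G$ by $G_{x,g(x)}$.
- Otherwise, set $\bar g(x)=a$ and leave $G$ unchanged.

Then $\bar g$ agrees with $g$ where required. By (2), each correction at least halves $s(G)$. Since $g$ stays in $G$, there are at most $T=\nu k\log_2(2nk^2+1)$ corrections. The set of corrections determines $\bar g$, so at most $(2nk+1)^T$ functions arise. ∎

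*Proof of Lemma 2.* Fix $A$ of size $k\ge1$, and put

$$\mu(g)=\sum_{y\in A}m_yD_y\big(g\in A\setminus\{y\}\big),\qquad M(g)=\sum_{y\in A}M_y(g).$$

Let $\mathcal E_A$ be the event that some $g\in\mathcal H$ has $\mu(g)>8M(g)+\kappa k$.

Pair each training example of a class in $A$ with an independent ghost example of the same class. Let $W(g)$ count the ghost examples to which $g$ gives a wrong label belonging to $A$. For fixed $g$, it has mean $\mu(g)$ and variance at most $\mu(g)$. If $\mu(g)\ge8$, Chebyshev's inequality gives $W(g)\ge\mu(g)/2$ with probability at least $1/2$. Since $\kappa\ge8$,

$$\Pr(\mathcal E_A)\le2\Pr\big(\exists g:\ W(g)>4M(g)+\kappa k/2\big).$$

Condition on the unordered pairs and apply Lemma 9 to the pooled points. For $\bar g\in\mathcal C$, let $a$ and $b$ be its numbers of mistakes on these training and ghost examples. If $\bar g$ represents $g$, then $a\le M(g)$, because a correct prediction of $g$ lies in $A$. Also $b\ge W(g)$.

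Now fix $\bar g$ and order each pair at random. A pair with exactly one mistake contributes a factor $(e^{1/2}+e^{-2})/2<1$ to $\mathbb Ee^{(b-4a)/2}$. Every other pair contributes a factor of at most one. Markov's inequality and a union bound give, for $C_0$ large enough,

$$\Pr(\mathcal E_A)\le2\exp\big(C\nu k\log^2(2nL)-\kappa k/4\big)\le2\Big(\frac{\delta}{8L}\Big)^k.$$

Summing over $A$ gives at most $2\sum_{k\ge1}(\delta/8)^k\le\delta/3$. Outside these events, all $A$ and $g$ satisfy

$$\sum_{y\in A}(m_y+\kappa)D_y\big(g\in A\setminus\{y\}\big)\le\sum_{y\in A}\big(8M_y(g)+2\kappa\big).$$

Apply this to $A=\{y:u_y>t\}$ and integrate over $t>0$ to obtain (1). ∎

## D Proofs of Proposition 3 and Theorem 4

*Proof of Proposition 3.* Let $h^*$ realise the task. Split $\{\hat h\ne h^*\}$ into the part $E_1$ where $u_{\hat h(x)}\ge u_{h^*(x)}/2$ and the remainder $E_2$. We have $\kappa\sum_yu_y\le2\Lambda(\pi)$ and $u_y(m_y+\kappa)\ge\pi_y$. Lemma 2 therefore gives $Q(E_1)\le8\Lambda(\pi)$.

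The function $\log_2(u_{\hat h(x)}/u_{h^*(x)})$ is at most $\log_2L$ on $E_1$, below $-1$ on $E_2$, and zero elsewhere. Its mean under $\hat Q$ is nonnegative by the choice of $\hat h$. Hence $\hat Q(E_2)\le\hat Q(E_1)\log_2L$.

By (F3), fact (F4) applies with $b\le\beta$ to all the sets $E_1,E_2$ that arise as $\hat h$ ranges over $\mathcal H$. Thus $Q(E_2)\le2(16\Lambda(\pi)+\beta)\log_2L+\beta$, which proves the claim. ∎

*Proof of Theorem 4.* We use three events, each of probability at least $1-\delta/3$.

The first is the event of Lemma 2.

The second is that $M_y(h^*)\le2m_y\,\mathrm{err}_y(h^*)+\kappa$ for all $y$. Its probability is bounded using (F1). It implies $\hat R(h^*)\le2\eta$.

The third is (F4) for the sets $\{x:g(x)\ne h(x),\ u_{g(x)}\ge u_{h(x)}\}$, with $h,g\in\mathcal H$ and $u\in\mathbb R^L$. These sets depend on $u$ only through the weak order of its coordinates, and there are at most $L^L$ such orders. By (F3) they have at most $L^L(2NL^2)^{2\nu L}$ traces, so $b\le\beta$. A constant $u$ gives the set $\{g\ne h\}$.

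*Step 1: the true candidate has a small score.* Let $(X,Y)$ be a labelled test example. Fix a candidate $(g,v)$ and put $u_y=(\pi_y+v_y)/(m_y+\kappa)$. Since $u_y(m_y+\kappa)\ge\pi_y$, inequality (1) gives

$$\begin{aligned}
\Pr\big(g(X)\ne Y,\ u_{g(X)}\ge u_Y\big)
&\le8\sum_y\frac{(\pi_y+v_y)M_y(g)}{m_y+\kappa}+2\Lambda(\pi)+2\Lambda(v)\\
&\le16\hat R(g)+10\Lambda(\pi)+10\Lambda(v)\\
&\le16\,\Gamma(g,v)+10\Lambda(\pi).
\end{aligned}$$

The second line uses $\pi,v\in\mathcal P$. When $h^*(X)=Y$, the event on the left is exactly $X\in B(h^*,\pi;g,v)$. Also $\Pr(h^*(X)\ne Y)\le\eta$. Passing to $\hat Q$ by the third event,

$$\hat Q\big(B(h^*,\pi;g,v)\big)\le2\eta+32\,\Gamma(g,v)+20\Lambda(\pi)+\beta .$$

This holds for all $(g,v)$, and $\Gamma(h^*,\pi)\le2\eta+\Lambda(\pi)$. Therefore

$$J(h^*,\pi)\le66\eta+52\Lambda(\pi)+\beta.\tag{3}$$

*Step 2: candidates with small scores are close.* Take any two candidates, and use each as the competitor in the other's score. The cost terms cancel, leaving

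$$J(h,w)+J(g,v)\ge\hat Q\big(B(h,w;g,v)\big)+\hat Q\big(B(g,v;h,w)\big)\ge\hat Q(h\ne g).$$

The last inequality holds because both sets are defined by the same $u$, so together they cover $\{h\ne g\}$.

It follows that $\hat Q(\hat h\ne h^*)\le2J(h^*,\pi)+1/N$. By the third event,

$$\mathrm{err}_\pi(\hat h)\le\eta+Q(\hat h\ne h^*)\le\eta+4J(h^*,\pi)+2/N+\beta .$$

Substituting (3) completes the proof. ∎

## E Proof of Proposition 5

*(i)* Only finitely many ratios occur in Definition 1, so some shattered set $Z$ with label set $A$ has $|Z|=\nu|A|$. View each $x\in Z$ as an edge joining $a_x$ and $b_x$. Every label has degree at least $\nu$, since otherwise deleting it and its edges would increase the ratio. Hence every $A'\subseteq A$ meets at least $\nu|A'|/2\ge|A'|$ edges. By Hall's theorem, we can give each label a distinct incident point, its *anchor*.

Give each anchor weight $4m$ and each of the other $(\nu-1)|A|$ points weight one. Let $Q$ be the normalised weights. Label each anchor by its owner, and each other point $x$ by $a_x$ or $b_x$ according to an independent fair coin. This defines a realisable task with $S=A$, and $Q$ does not depend on the coins.

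Changing one coin changes two class-conditional distributions, each by at most $1/(4m)$ in total variation. The law of the training set thus changes by at most $1/2$. By (F2), each non-anchor point is mislabelled with average probability at least $1/4$. These points have total mass $(\nu-1)/(4m+\nu-1)$.

*(ii)* Let $K=L-2$, and take points $x_i^+,x_i^-$ for $i\in[K]$. Let $\mathcal H$ contain all $h$ with $h(x_i^\pm)\in\{i,K+1\}$. A shattered set involving $j$ of the labels in $[K]$ has at most $2j$ points, so $\nu\le2$.

Draw independent uniform signs $s_i$. Class $i$ is uniform on $\{x_i^+,x_i^-\}$ and has prior $1/(3K)$. Classes $K+1$ and $K+2$ are uniform on $\{x_i^{s_i}\}_i$ and $\{x_i^{-s_i}\}_i$ respectively, and each has prior $1/3$. Then $Q$ is uniform, and the best accuracy in $\mathcal H$ is $1/3+1/6=1/2$.

The training set reveals at most $2m$ signs, and the others remain uniform. If $s_i$ is hidden, any predictions at $x_i^\pm$ contribute at most $1/(3K)$ in total to the expected accuracy. If it is revealed, they contribute at most $2/(3K)$. The expected accuracy is therefore at most $1/3+2m/(3K)$. ∎

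## F Proof of Theorem 6

Put $k=\xi$.

**Lemma 10.** *There is a deterministic learner that uses $k$ examples per class and has $\mathbb E\,\mathrm{err}_y\le1/4$ for every class of every realisable task.*

*Proof.* For each $S$ and $U$, order the admissible labellings as follows. No nonempty family of them is an exchange system. We may therefore repeatedly remove a labelling that has at most $(k+1)/4$ movable points within the remaining family. List the labellings in order of removal.

Given the training set and a test point, let $U$ be the multiset of all their points. Predict with the last admissible labelling that agrees with the training labels, or with a fixed label if there is none.

Suppose the test point comes from $D_y$. Condition on the other classes' examples and on the multiset of the $k+1$ points of class $y$. This fixes $U$ and the true labelling $\sigma$, which is admissible. A mistake implies that a later labelling differs from $\sigma$ only at the test point. At most $(k+1)/4$ points have this property, each of multiplicity one. The test point is uniform among the $k+1$ points, which proves the lemma. ∎

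*The learner.* Run $T=\lceil7\log m\rceil$ rounds. In round $t$, each class $y$ gives each of its $m$ examples weight $3^j$, where $j$ is the number of $h_1,\dots,h_{t-1}$ that misclassify the example. Using its own random seed, the class draws $k$ examples independently in proportion to these weights. Lemma 10, applied to the drawn examples of all classes, produces $h_t$.

Let $\omega$ denote all the seeds, and let $f_\omega$ be the plurality vote of $h_1,\dots,h_T$. The output $\hat h(x)$ is the most probable value of $f_\omega(x)$ over $\omega$. All ties are broken in a fixed way. If $\hat h(x)\ne y$, then $\Pr_\omega(f_\omega(x)\ne y)\ge1/2$. Hence

$$\mathrm{err}_y(\hat h)\le2\,\mathbb E_\omega\mathrm{err}_y(f_\omega).\tag{4}$$

*Training error.* Fix the training set. In each round, the weighted empirical distributions form a realisable task. By Lemma 10, the total weight of class $y$ is multiplied by at most $1+2/4=3/2$ in conditional expectation. An example misclassified by $f_\omega$ has final weight at least $3^{T/2}$. Therefore

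$$\mathbb E_\omega M_y(f_\omega)\le m(\sqrt3/2)^T\le1.\tag{5}$$

*Generalisation for one class.* Fix $y$, the seeds, and the examples of all other classes. Then $f_\omega$ is a fixed function $F$ of the $kT$ points drawn by class $y$. To see this, note that the draws of the other classes in round $t$ depend only on their own examples, their seeds, and $h_1,\dots,h_{t-1}$. The claim follows by induction on $t$. Thus the points drawn by other classes do not count towards the compression size for class $y$.

Suppose $kT\le m/2$. For a fixed index sequence $I\in[m]^{kT}$, let $F_I$ be the result of applying $F$ to the corresponding examples of class $y$. At least $m/2$ examples of this class are independent of $F_I$. Conditionally on the examples indexed by $I$,

$$\mathbb E\,e^{-M_y(F_I)}\le\big(1-(1-e^{-1})\,\mathrm{err}_y(F_I)\big)^{m/2}\le e^{-m\,\mathrm{err}_y(F_I)/4}.$$

Since $f_\omega$ equals some $F_I$, summing over $I$ gives, for each fixed $\omega$,

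$$\mathbb E\exp\big(m\,\mathrm{err}_y(f_\omega)/4-M_y(f_\omega)\big)\le m^{kT}.$$

Average over $\omega$, and move this average inside the exponential by Jensen's inequality. Using (4) and (5), we obtain

$$\mathbb E\exp\big(m\,\mathrm{err}_y(\hat h)/8\big)\le e\,m^{kT}.\tag{6}$$

If $kT>m/2$, then (6) holds trivially because $m\ge2$.

Jensen's inequality applied to (6) gives the first claim of the theorem. For the second, average (6) over $y\in S$ and apply Markov's inequality. Then use the variational inequality

$$\sum_y\pi_ya_y\le\mathrm{KL}(\pi\,\|\,\mathrm{unif}_S)+\log\frac1{|S|}\sum_{y\in S}e^{a_y}$$

with $a_y=m\,\mathrm{err}_y(\hat h)/8$. ∎

**Leaving $\mathcal H$ is necessary.** Let $\mathcal X=[L-1]\times\{-1,0,1\}$. For $s\in\{\pm1\}^{L-1}$, let $h_s$ give label $i$ to $(i,0)$ and $(i,s_i)$, and label $L$ to $(i,-s_i)$. Let $\mathcal H=\{h_s\}_s$.

Consider the rule that predicts $i$ at $(i,0)$ and at points seen with label $i<L$, and predicts $L$ elsewhere. Its expected error on each class is at most $\max_pp(1-p)^m\le1/m$. Hence $\xi=O(1)$ by Theorem 7(i).

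Now draw $s$ uniformly, concentrate $D_i$ on $(i,0)$, and let $D_L$ be uniform on $\{(i,-s_i)\}_i$. At most $m$ signs are revealed. Any learner with output in $\mathcal H$ must guess the rest, so its expected error on class $L$ is at least $\frac12(1-\frac m{L-1})$.

## G Proof of Theorem 7

*(i)* Let $V$ be an exchange system of order $k$, and put $\theta=\min\{1,(k+1)/(8m)\}$. Draw $\sigma$ uniformly from $V$. Let $U_y$ be the uniform distribution on class $y$ of $\sigma$, counting multiplicities. Draw independent anchors $a_y\sim U_y$, and set

$$D_y=(1-\theta)\delta_{a_y}+\theta U_y .$$

The test prior is concentrated on the big class of $\sigma$. This task is realisable. Let $P_\sigma$ be the law of the training set, averaged over the anchors.

If $\sigma,\sigma'\in V$ differ at one point, then only two of the $U_y$ change, each by $1/(k+1)$ in total variation. Generating the examples of a class takes one draw from $U_y$ for the anchor and $\theta m$ further draws on average. Coupling these draws gives

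$$\mathrm{TV}(P_\sigma,P_{\sigma'})\le\frac{2(1+\theta m)}{k+1}\le\frac12 .$$

For each $x$, partition the labellings for which $x$ is movable into groups that agree off $x$. Each group has at least two members, with pairwise different labels at $x$. By (F2), the average probability of mislabelling $x$ within a group is at least $1/4$.

Each labelling has more than $(k+1)/4$ movable points. Each of them has test mass at least $\theta/(k+1)$, whatever the anchors. The average error is therefore at least $\theta/16$.

*(ii)* Let $m=m_{\rm fix}(\epsilon)$ and $\theta=100\epsilon$. We build a learner for the adversarial setting.

Given any prior $w$, draw fresh anchors $a_y\sim D_y$. Run the fixed-prior learner with prior $w$ on the realisable task $D'_y=(1-\theta)\delta_{a_y}+\theta D_y$. Simulating its training set uses $1+\mathrm{Bin}(m,\theta)$ examples per class. Since $D'_y\ge\theta D_y$, its expected $w$-weighted error on the original task is at most $\epsilon/\theta=1/100$.

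Repeat this for $T=\lceil100\log_2L\rceil$ rounds. After each round, test the resulting classifier $h_t$ on one fresh example from each class. Let $b_y$ count the failed tests of class $y$ so far, and use the prior $w_y\propto2^{b_y}$ in the next round.

In each round, $\sum_y2^{b_y}$ is multiplied by at most $1.01$ in conditional expectation. By Jensen's inequality, the final counts satisfy

$$\sum_{t=1}^T\mathbb E\,\mathrm{err}_y(h_t)=\mathbb E\,b_y\le\log_2L+T\log_21.01\le0.025\,T .$$

A uniformly random $h_t$ thus has expected error at most $0.025$ on every class.

Each class uses $2T+\mathrm{Bin}(Tm,\theta)$ examples. By (F1), with probability at least $0.99$ no class uses more than

$$m'=\lceil2T+2T\theta m+\log(100L)\rceil .$$

Stop with an arbitrary output if this budget is exceeded. The resulting learner has expected error at most $0.035<1/16$ on every class, using $m'$ examples per class. By part (i), there is no exchange system of order $8m'-1$. Hence $\xi<8m'\le C(1+\epsilon m)\log L$. ∎

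## H Proof of Theorem 8

*The density.* Suppose $Z$ is shattered with labels from $A$, and order each pair so that $a_x<b_x$. Predicting $a_x$ requires the score of $a_x$ minus the score of $b_x$ to be nonnegative. Predicting $b_x$ requires it to be negative. This difference is a linear form in the $(d+1)|A|$ parameters of the classes in $A$. Linear forms that realise all such sign patterns are linearly independent, so $|Z|\le(d+1)|A|$.

*(i)* Put $u_y=\pi_y/(m_y+d)$, and relabel so that $u_1\ge\dots\ge u_L$. Let $k=\lfloor(d-3)/2\rfloor\ge d/6$, and fix $2k+2$ affinely independent vectors $z\in\mathbb R^{d-2}$.

Classes $2j-1$ and $2j$ share the $2k+2$ points $(j,j^2,z)$. Two of these are anchors, one for each class. The others form $k$ couples. In each couple, an independent fair coin decides which point goes to which of the two classes.

Each point of these couples has test mass $q_j=u_{2j}/4$. Its mass within its class $y$ is $q_j/\pi_y\le1/(4(m_y+d))$, taken to be zero if $q_j=0$. The remaining mass of each class lies on its anchor. If $L$ is odd, the last class has only an anchor, with $j=(L+1)/2$. Neither $\pi$ nor $Q$ depends on the coins.

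These tasks are realisable. Choose an affine function $\ell_j(z)$ that equals $1$ on the points of class $2j-1$ and $-1$ on the other chosen vectors. At $(i,i^2,z)$, give the two classes the scores $\pm\ell_j(z)-(i-j)^2$, which are affine in the coordinates. The correct class then has score $1$, and all others have score at most $0$.

Changing one coin changes the law of the training set by at most $1/2$ in total variation. By (F2), each couple contributes at least $q_j/2$ to the average error. The total is at least

$$\frac k8\sum_ju_{2j}\ge\frac k{16}\sum_{y\ge2}u_y ,$$

as claimed.

*(ii)* Let $K=L-1$ and $k=\lfloor d/2\rfloor-1\ge d/5$. Define the points

$$x_{j,t}=(j,j^2,t,t^2,\dots,t^{2k}),\qquad 0\le j\le K,\quad 0\le t\le kL,$$

padded with a zero if $d$ is odd. For each $i\in[K]$, split $x_{i,1},\dots,x_{i,kL}$ into $k$ blocks of $L$ points. In each block, independently choose a uniformly random *hole*.

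All holes belong to class $L$, and the other block points $x_{i,t}$ belong to class $i$. Every class thus owns exactly $kK$ block points. It puts mass

$$p=\min\Big\{\frac1{kK},\ \frac1{4(m+N)}\Big\}$$

on each of them, and its remaining mass on an anchor. The anchor is $x_{i,0}$ for class $i$ and $x_{0,0}$ for class $L$.

To realise the task, give class $L$ the score zero. At $x_{j,t}$, give class $i$ the score

$$\prod_{\tau:\ x_{i,\tau}\text{ is a hole}}(t-\tau)^2-\frac12-\lambda\,(j-i)^2 .$$

This is affine in the coordinates. For $j=i$, it is negative exactly at the holes and positive elsewhere. For $j\ne i$, it is negative once $\lambda$ is large.

Fix a block of class $i$, and fix the holes of all other blocks. Let $P_x$ denote probability when the hole of this block is $x$. Moving the hole changes $D_L$, $D_i$ and the law of a labelled test example by at most $p$ each in total variation. The law of all the data therefore changes by at most $(2m+N)p\le1/2$.

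Under $\pi^\circ$, the hole has test mass $p/2$, and each of the other $K$ points of the block has test mass $p/(2K)$. Averaged over the position of the hole, the error on the block equals

$$\frac{p}{2KL}\sum_{x\ne x'}\Big[P_x\big(\hat h(x)\ne L\big)+P_{x'}\big(\hat h(x)\ne i\big)\Big],$$

where the sum is over the $KL$ ordered pairs of distinct points in the block. By (F2), each bracket is at least $1/2$, so the block contributes at least $p/4$. Summing over the $kK$ blocks gives an average error of at least

$$\frac14\min\Big\{1,\ \frac{kK}{4(m+N)}\Big\}\ge c\min\Big\{1,\ \frac{dL}{m+N}\Big\}.\qquad∎$$
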